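\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Cmax}{C_{\max}}
\DeclareMathOperator{\spr}{spr}

\title{Work Stealing with latency has bounded overhead\\
exactly when the number of processors is a power of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Work Stealing model of Gast, Khatiri, Trystram and Wagner: $W$ unit tasks start on one of $p$ identical processors, victims are uniformly random, messages take time $\lambda$, and a steal divides the work so that thief and victim finish together. The expected makespan is known to exceed $W/p$ by $O(\lambda\log(W/\lambda))$, and simulations suggest that this overhead is indeed logarithmic. We show that, for fixed $p$, it is logarithmic if and only if $p$ is not a power of two. When $p$ is a power of two, the expected overhead is at most $2^{O(p\log^2p)}\lambda$ for every $W$, and on four processors it is at most $24\lambda$. For any other $p$, every execution has overhead at least $(\lambda/p)\log_2(W/\lambda)-3\lambda$. We also prove, for all $p\ge2$ and $W\ge2\lambda$, that the expected overhead is at least $c\lambda\min\{\log_2(W/\lambda),e^{cp}\}$, where $c>0$ is an absolute constant. So for powers of two the logarithmic growth lasts until $W/\lambda$ is doubly exponential in $p$.
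\end{abstract}

\noindent\textbf{Keywords:} Work Stealing, latency, makespan, lower bounds, repeated averages.

\section{Introduction}

This paper asks whether the overhead of Work Stealing (WS) on a given platform keeps growing with the amount of work. By overhead we mean the makespan $\Cmax$ minus the ideal time $W/p$, for $W$ unit tasks on $p$ processors. We answer the question for the algorithm with communication latency $\lambda$ analysed by Gast, Khatiri, Trystram and Wagner~\cite{GKTW}. The answer depends on the arithmetic of~$p$.

\subsection{Motivation for studying a fixed platform}

The main theorem of~\cite{GKTW} states that
\begin{equation}\label{eq:known}
\E[\Cmax]\le \frac Wp+16.12\,\lambda\log_2\frac{W}{2\lambda}+3\lambda .
\end{equation}
The simulations of the same paper, on $32$ to $256$ processors, are well described by $W/p+3.8\,\lambda\log_2(W/\lambda)$. Neither overhead term involves $p$, and it is natural to think that only the constant remains to be found.

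There is a simple intuition for the logarithm. A round of steals divides the imbalance by a constant, and the imbalance has to fall from $W$ to about $\lambda$. However, the work division rule of~\cite{GKTW} does more than reduce the imbalance: it makes two processors finish at the same time. If such coincidences can accumulate until all processors finish together, then stealing stops, however much work is left. This clearly happens on two processors. We determine for which $p$ it happens, and we bound how long it takes.

\subsection{Related works}

We begin with upper bounds. Blumofe and Leiserson~\cite{BL} and Arora, Blumofe and Plaxton~\cite{ABP} bound the expected overhead of WS by a constant times the depth of the task graph. Sanders~\cite{San94,San99} analyses the same mechanism, under the name of random polling, for tree-shaped computations. For unit independent tasks without latency, Tchiboukdjian, Gast and Trystram~\cite{TGT} obtain an overhead of at most $3.24\log_2W+O(1)$. With latency, Khatiri, Trystram and Wagner~\cite{KTW} fit the overhead $3.6\,\lambda\log_2(W/(2\lambda))$ to simulations, and~\cite{GKTW} proves~\eqref{eq:known}; see also the journal version~\cite{GKTW21}. For a bag of tasks on a fixed platform, all these expressions are unbounded in $W$.

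The usual argument for tightness, found for instance in~\cite{TGT}, is that the number of active processors can at most double in each round. It gives a lower bound of order $\log p$, which matches $\log W$ only when $W$ is polynomial in $p$. We know of no earlier lower bound for this algorithm that grows with $W$ when $p$ is fixed.

The closest results in spirit concern pairwise averaging, where two coordinates of a vector are repeatedly replaced by their mean. Dimension exchange on a hypercube makes $2^k$ numbers equal in $k$ rounds~\cite{Cyb}. Shi, Li, Johansson and Johansson~\cite{SLJJ} show that a finite sequence of pairs equalizing every vector exists only if the dimension is a power of two. Chatterjee, Diaconis, Sly and Zhang~\cite{CDSZ} prove the same criterion for finite termination with uniformly random pairs. We borrow two ideas from these works: doubling the size of groups of equal values, and the fact that halving only creates dyadic fractions. Their termination results do not apply to WS, where the pairs are not free. One member of each pair is the processor that has just run out of work, so a fixed hypercube schedule cannot be followed. Moreover, latency perturbs every average, and a processor that is sending work refuses further requests.

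\subsection{Contributions}

All our results are for the model of~\cite{GKTW}, recalled in Section~\ref{sec:model}. There are three main ones.

First, when $p$ is a power of two, the expected overhead is at most $2^{O(p\log^2p)}\lambda$ for every $W$, with an exponential tail. The algorithm is not modified in any way. For $p=4$ we obtain $\E[\Cmax]\le W/4+24\lambda$, which improves on~\eqref{eq:known} as soon as $W\ge5\lambda$.

Second, when $p$ is not a power of two, every execution has overhead at least $(\lambda/p)\log_2(W/\lambda)-3\lambda$. For each such $p$, the bound~\eqref{eq:known} therefore has the right order in $W$.

Third, for all $p\ge2$ and $W\ge2\lambda$, the expected overhead is at least $c\lambda\min\{\log_2(W/\lambda),e^{cp}\}$ with an absolute constant $c>0$. Thus~\eqref{eq:known} is tight up to an absolute factor until $W/\lambda$ is doubly exponential in~$p$. It also follows that the exponential dependence on $p$ in our first result is necessary: along powers of two, the supremum over $W$ of the expected overhead is $\lambda\exp(p^{1+o(1)})$.

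We finally examine the role of the division rule. Stealing a fixed fraction other than one half gives an overhead at least logarithmic in $W$, for every fixed $p\ge2$. If instead a load $w$ is halved with an error of at most $\lambda(w/\lambda)^\beta$, where $0<\beta<1$, powers of two remain special. For fixed $p$ and $\beta$, their expected overhead is $O(\lambda\log\log(W/\lambda))$, while the other values of $p$ keep a logarithmic lower bound.

\section{Work Stealing}\label{sec:model}

\subsection{Notation and definitions}

Time is discrete. The processors are $P_1,\dots,P_p$ with $p\ge2$, and the latency $\lambda$ is a positive integer. A processor that holds work executes one unit per unit of time. At time $0$, processor $P_1$ holds $W\ge2\lambda$ units and the others hold none. The makespan $\Cmax$ is the time at which the last unit is completed. We write
\[
\Delta=\Cmax-\frac Wp,\qquad L=\frac W\lambda .
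\]
The \emph{spread} of a vector $x$ is $\spr(x)=\max x-\min x$. For a real number $v$ we put $v^+=\max(v,0)$ and $v^-=\max(-v,0)$.

\subsection{WS algorithm}

A processor that has no work and is not waiting for an answer immediately sends a steal request. It is then the \emph{thief}. Its \emph{victim} is drawn uniformly among the other $p-1$ processors, independently of everything else. The rules are those of~\cite{GKTW}, with rounding made explicit.

\begin{itemize}
\item \textbf{Latency.} Requests and answers each travel for $\lambda$ time units.
\item \textbf{Steal threshold.} Let $w$ be the work left on the victim when the request arrives. If $w<\lambda$, the victim refuses.
\item \textbf{Single work transfer.} A transfer started at time $t$ is in progress during $[t,t+\lambda)$, and its sender refuses all requests meanwhile. Simultaneous requests are treated one by one, in a uniformly random order.
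\item \textbf{Work division.} A victim that does not refuse starts a transfer of $s=(w-\lambda)/2$ units, rounded to an integer. The direction of rounding may depend on the past in any way. If $s=0$, the thief sends a new request when the empty transfer ends.
\end{itemize}

The sender and the receiver of a transfer in progress are called \emph{engaged}. Both refuse requests, the receiver because it holds no work yet. For convenience, processors continue to send requests after time $\Cmax$.

\section{Theoretical Analysis}

\subsection{Principle}

Instead of the amounts of work, we follow the times at which the processors will next ask for work, which we call deadlines. Up to terms of order $\lambda$, a steal replaces the smallest deadline and a random other one by their mean. Call this operation, without any error term, a \emph{move}.

On four processors, with $0<b<c$, the following moves are possible:
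\[
(0,0,b,c)\to\Big(\frac b2,0,\frac b2,c\Big)\to\Big(\frac b2,\frac c2,\frac b2,\frac c2\Big).
\]
Two further moves can make all entries equal to $(b+c)/4$. The probability of this scenario does not depend on the sizes of $b$ and $c$. We show that for every power of two, such a scenario of bounded length exists from \emph{every} state, and that the real algorithm can follow it closely. The expected number of requests is then bounded independently of $W$.

For other values of $p$, the share $W/p$ cannot be approximated too well by a few halvings. This gives a lower bound for every execution.

For the general lower bound we use a potential that counts the processors whose deadlines are well below $W/p$. The imbalance can disappear quickly only if this count becomes small. We show that the count drifts upwards whenever it is less than a small fraction of $p$, so it stays large for an exponentially long time.

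\subsection{The deadline process}

A \emph{step} is the treatment of one request by its victim. Steps are numbered from $1$ in the order of treatment. After $n$ steps, the \emph{deadline} $d^{(n)}_i$ is the sending time of the first request of $P_i$ that has not been treated yet, assuming that no more work is taken from $P_i$. Thus $d^{(0)}=(W,0,\dots,0)$. We put $a_n=\min d^{(n)}$.

Requests are treated in the order in which they were sent. So the thief of step $n+1$ has deadline $a_n$, and this step takes place at time $a_n+\lambda$. Let $\calF_n$ record the first $n$ steps and the identity of the next thief. The destination of a request has no effect before it arrives. Hence, given $\calF_n$, the next victim is uniform among the other $p-1$ processors.

We say that a step is \emph{blocked} if its victim is engaged, and \emph{averaging} otherwise.

\begin{lemma}\label{lem:step}
Consider a step whose thief has deadline $a$ and whose victim has deadline $b$. If it is blocked, the deadline of the thief becomes $a+2\lambda$. If it is averaging, the two deadlines become
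\begin{equation}\label{eq:avg}
\frac{a+b}2+\lambda-\eta\quad\text{and}\quad\frac{a+b}2+\lambda+\eta
\end{equation}
in some order, for an \emph{error} $\eta\in[0,\lambda]$. No other deadline changes. In both cases the sum of the deadlines grows by $2\lambda$, and every deadline that changes takes a value at least $a+2\lambda$.
\end{lemma}

\begin{proof}
A refusal reaches the thief at time $a+2\lambda$. This settles blocked steps.

Suppose that the victim starts a transfer. Then $w=b-a-\lambda$ and $0\le s\le w-\lambda$. The new deadlines $a+2\lambda+s$ and $b-s$ both lie in $[a+2\lambda,b]$. They have the form~\eqref{eq:avg} with $\eta=|s-(w-\lambda)/2|\le1/2$.

Suppose that the victim refuses without being engaged. Then it is executing fewer than $\lambda$ units, or its own request is still untreated, or it awaits a refusal. In each case $a\le b\le a+2\lambda$. The resulting deadlines $a+2\lambda$ and $b$ have the form~\eqref{eq:avg} with $\eta=(a+2\lambda-b)/2$.
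\end{proof}

We will use the following consequences freely. The sequence $(a_n)$ is non-decreasing. Two steps with the same thief are at least $2\lambda$ apart in time. The deadline of a processor does not change while it is engaged, and a thief is never engaged when its request is treated.

Let $R$ be the number of requests sent strictly before time $\Cmax$.

\begin{lemma}\label{lem:makespan}
In every execution,
\begin{align}
&\Delta\le\frac{2\lambda n}p+\spr(d^{(n)})\quad\text{for all }n\ge0,\label{eq:up}\\
&\spr(d^{(R)})\le2\lambda\qquad\text{and}\qquad\Delta\ge\frac{2\lambda R}p-2\lambda.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
The mean of $d^{(n)}$ is $(W+2\lambda n)/p$. If no transfer took place after step $n$, all the work would be completed by time $\max d^{(n)}$. A transfer cannot delay completion, because both new deadlines are at most the old deadline of the victim. So $\Cmax\le\max d^{(n)}$, which gives~\eqref{eq:up}.

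The requests sent before $\Cmax$ are the first $R$ to be treated, and later ones find no work. Thus $d^{(R)}_i$ is the first time, not before $\Cmax$, at which $P_i$ sends a request. It lies in $[\Cmax,\Cmax+2\lambda]$, and so does the mean of $d^{(R)}$. This gives~\eqref{eq:low}.
\end{proof}

Apart from the bound on $\eta$ for transfers, this section used only that $0\le s\le w-\lambda$. We return to other division rules in Section~\ref{sec:rules}.

\section{Detailed Analysis}

This section is devoted to the proof of our main result.

\begin{theorem}\label{thm:main}
Let $\Delta$ be the overhead of WS with latency $\lambda$, for $W\ge2\lambda$ unit tasks on $p\ge2$ processors.
\begin{enumerate}
\item[(i)] If $p$ is a power of two and $K_p=(2p)^{2p\log_2p}$, then
\[
\E[\Delta]\le K_p\lambda\qquad\text{and}\qquad\Prob[\Delta>xK_p\lambda]\le e^{-x}\quad\text{for every integer }x\ge1 .
\]
\item[(ii)] If $p$ is not a power of two, then in every execution
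\[
\Delta\ge\frac\lambda p\log_2\frac W\lambda-3\lambda .
\]
\item[(iii)] There is an absolute constant $c>0$ such that, for every $p$,
\[
\E[\Delta]\ge c\,\lambda\min\Big\{\log_2\frac W\lambda,\ e^{cp}\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (i) rests on Lemmas~\ref{lem:double} and~\ref{lem:shadow}, part (ii) on Lemma~\ref{lem:dyadic}, and part (iii) on Lemmas~\ref{lem:start} to~\ref{lem:persist}. We assemble them at the end of the section.

\subsection{Powers of two}

For $x\in\mathbb R^p$ and an index $j$ with $x_j>\min x$, the \emph{move with victim $j$} replaces $x_j$ and one minimal entry by their mean. The \emph{multiplicity} of a value is the number of entries equal to it.

\begin{lemma}\label{lem:double}
Suppose that $2m$ divides $p$ and that all multiplicities in $x\in\mathbb R^p$ are divisible by $m$. There are distinct indices $j_1,\dots,j_r$, with $0\le r\le p$, such that the moves with these victims can be made in this order, and:
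\begin{enumerate}
\item[(a)] entry $j_h$ is untouched before the $h$-th move;
\item[(b)] after the last move, all multiplicities are divisible by $2m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a value \emph{odd} if its multiplicity is an odd multiple of $m$. The number of odd values is even, because $2m$ divides $p$. We proceed in rounds and maintain the following invariant: all multiplicities are divisible by $m$, every odd value was odd initially, and the entries that initially held it are untouched.

Suppose that odd values remain, and let $a$ be the current minimum. If $a$ is odd, choose another odd value $b$, and take as the next victims $m$ entries that initially held $b$. If $a$ is not odd, its multiplicity is at least $2m$. Choose two odd values $b$ and $b'$, and take as the next victims $m$ initial holders of each.

There are enough copies of $a$ for all moves of the round, and the new entries exceed $a$. So each move consumes one copy of $a$. The value $(a+b)/2$ gains $2m$ copies, and so does $(a+b')/2$ in the second case. These gains do not affect which values are odd. Hence $a$ and $b$ cease to be odd in the first case, $b$ and $b'$ cease to be odd in the second, and no other value changes status. The invariant is preserved and the number of odd values drops by two. The victims are distinct, since each is untouched when chosen.
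\end{proof}

Applying the lemma for $m=1,2,4,\dots,p/2$ makes any vector constant. The real algorithm cannot follow this plan literally, since small errors change the order of the thieves and some steps are blocked. The next lemma handles both difficulties. For Theorem~\ref{thm:main} we only need $\varepsilon=\lambda$.

\begin{lemma}\label{lem:shadow}
Let $p$ be a power of two and $N=2p\log_2p$. Fix $n$, and let $\varepsilon\ge\lambda$ be an $\calF_n$-measurable bound on the errors of all later steps. Given $\calF_n$, with probability at least $(p-1)^{-N}$, there is $n'\in[n,n+N]$ with
\[
\spr(d^{(n')})\le2\cdot3^N\varepsilon .
\]
\end{lemma}

\begin{proof}
We prescribe the victims of at most $N$ consecutive steps, each as a function of the history, so that the conclusion holds if all prescriptions are obeyed. Each one is obeyed with conditional probability $1/(p-1)$, which proves the lemma.

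For two multisets $d,x$ of the same size, let $\rho(d,x)$ be the least $\delta$ such that their elements can be matched with differences at most $\delta$. Matching in sorted order is optimal. So if $\rho(d,x)\le\delta$, the following two facts hold.
\begin{enumerate}
\item[(A)] We have $|\min d-\min x|\le\delta$, and deleting a minimal element from each leaves $\rho\le\delta$.
\item[(B)] Deleting an element of $d$ and an element of $x$ that differ by at most $\delta$ leaves $\rho\le3\delta$.
\end{enumerate}
For (B), match the former partners of the two deleted elements with each other.

Alongside the current deadline vector $d$ we keep an ideal vector $x$ and a number $\delta\ge\rho(d,x)$. Initially $x=d^{(n)}$ and $\delta=\varepsilon$. There is one stage for each $m=1,2,4,\dots,p/2$, and at its start all multiplicities of $x$ are divisible by $m$. At that moment we reorder $x$ so that $|d_i-x_i|\le\delta$ for all $i$, and we denote the two vectors by $\bar d$ and $\bar x$. Lemma~\ref{lem:double}, applied to $\bar x$, gives a list $j_1,\dots,j_r$.

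Let $j$ be the first index of the list whose move has not yet been made on $x$. So far $P_j$ has not been the victim of an averaging step of this stage, because the rules below make the move of $j$ as soon as this happens. We distinguish two cases.

\medskip\noindent\textbf{Case 1:} $P_j$ is the next thief, or has been a thief in this stage. We make the move with victim $j$ on $x$, and we make no real step. When $P_j$ first became the next thief in this stage, its deadline was still $\bar d_j$ and was minimal. The minimum never decreases, so $\bar d_j\le\min d$. By (A), $\bar x_j\le\min x+2\delta$. The move therefore shifts two entries by at most $\delta$ each, and afterwards $\rho\le2\delta$.

\medskip\noindent\textbf{Case 2:} Otherwise $d_j=\bar d_j$, and we prescribe $P_j$ as the next victim.

\textbf{Case 2a:} The step is blocked. We leave $x$ unchanged. Afterwards $\rho\le\delta+2\lambda\le3\delta$.

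\textbf{Case 2b:} The step is averaging. We also make the move with victim $j$ on $x$. Delete the two old minima, and then $\bar d_j$ and $\bar x_j$. By (A) and (B), the remaining entries are at distance at most $3\delta$. By~\eqref{eq:avg}, the new real entries differ from the new ideal ones by at most $\delta+\lambda+\varepsilon\le3\delta$.

\medskip
After each of these operations we replace $\delta$ by $3\delta$. The stage ends when the list is exhausted.

Cases 1 and 2b occur $r\le p$ times in total during a stage. In Case 2a, $P_j$ has been neither a thief nor the victim of an averaging step in this stage. The transfer that engages it therefore began before the stage. If $t_0$ is the time of the last step before the stage, the blocked step takes place in $[t_0,t_0+\lambda)$. Each processor is a thief at most once in this interval, so Case 2a occurs at most $p$ times in the stage.

Altogether there are at most $2p\log_2p=N$ operations, and hence at most $N$ real steps. At the end $x$ is constant and $\rho(d,x)\le3^N\varepsilon$.
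\end{proof}

\subsection{Other numbers of processors}

The next lemma is a quantitative form of the dyadic obstruction in~\cite{SLJJ,CDSZ}.

\begin{lemma}\label{lem:dyadic}
Suppose that $p$ is not a power of two, and let $\varepsilon\ge\lambda$. Every execution whose errors are at most $\varepsilon$ satisfies $\Delta\ge(\lambda/p)\log_2(W/\varepsilon)-3\lambda$.
\end{lemma}

\begin{proof}
Let $x^{(0)}=d^{(0)}$. At an averaging step, replace the entries of $x$ indexed by the thief and the victim by their exact mean. At a blocked step, do nothing. By Lemma~\ref{lem:step} and induction, $\|d^{(n)}-x^{(n)}\|_\infty\le2\varepsilon n$.

The entries of $x^{(n)}$ are integer multiples of $2^{-n}W$, and their sum is $W$. They are not all equal, since $p$ does not divide $2^n$. With~\eqref{eq:low} we get
\[
2^{-R}W\le\spr(x^{(R)})\le2\lambda+4\varepsilon R\le4\varepsilon\,2^R .
\]
Hence $R\ge\frac12\log_2(W/\varepsilon)-1$, and the second inequality of~\eqref{eq:low} gives the claim.
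\end{proof}

\subsection{Persistence of the logarithm}

We start with the standard doubling argument, which suffices when $L$ is polynomial in $p$.

\begin{lemma}\label{lem:start}
Every execution satisfies $\Delta\ge\lambda$ and $\Delta\ge\frac\lambda3\log_2\min\{p,L\}$.
\end{lemma}

\begin{proof}
Only $P_1$ works before time $2\lambda$. So $\Cmax\ge2\lambda$ and $W\le2\lambda+p(\Cmax-2\lambda)$, which gives $\Delta\ge\lambda$.

Let $\nu(t)$ be the number of processors that have held work by time $t$. Transfers from one sender start at least $\lambda$ apart, so $\nu(t+\lambda)\le2\nu(t)$. Also $\nu(\lambda)=1$. Put $k=\lfloor\log_2\min\{p,L\}\rfloor$. The work executed by time $k\lambda$ is less than $2^k\lambda\le\min\{p\lambda,W\}$. Therefore $\Cmax>k\lambda$ and $W\le p\lambda+p(\Cmax-k\lambda)$, that is, $\Delta\ge(k-1)\lambda$. Adding $2\Delta\ge2\lambda$ gives $3\Delta\ge(k+1)\lambda$.
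\end{proof}

For larger $L$ we introduce the potential. For a deadline vector $d$, define
\[
y_i=\frac Wp-d_i,\qquad u=\max_iy_i,\qquad S=\sum_iy_i^+,\qquad Q=\sum_i(y_i^+)^2,\qquad Z=\frac{S^2}Q,
\]
with $Z=0$ if $S=0$. We write $S_n$ and $Z_n$ for the values after $n$ steps. The next thief has $y_i=u$. When $S>0$, the inequalities $u^2\le Q\le uS$ and $S^2\le pQ$ give
\begin{equation}\label{eq:Z}
\frac Su\le Z\le\min\Big\{p,\ \frac{S^2}{u^2}\Big\}.
\end{equation}
Initially $Z_0=p-1$ and $S_0\ge W/2$. After $n$ steps we have $\sum_iy_i=-2\lambda n$, so
\begin{equation}\label{eq:neg}
\sum_iy_i^-=S_n+2\lambda n .
\end{equation}
Since $\eta\le\lambda$, Lemma~\ref{lem:step} shows that a step acts on $y$ in two parts. First, unless the step is blocked, the entries of the thief and the victim are replaced by their exact mean. Second, entries are \emph{lowered} by non-negative amounts whose sum is $2\lambda$.

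\begin{lemma}\label{lem:increment}
Suppose that $S_n>0$ and put $\theta=Z_n/S_n$. Let $P_j$ be the victim of step $n+1$, with entry $y_j$ before the step. Then $Z_{n+1}-Z_n\ge\xi-4\lambda\theta$, where $\xi=0$ if the step is blocked, and otherwise
\[
\xi=\max\Big\{-1,\ \frac12-2\theta|y_j|\Big\}.
\]
\end{lemma}

\begin{proof}
Let $g(v)=2v^+-(v^+)^2$. For any vector $y$ we have $\sum_ig(\theta y_i)=2\theta S-\theta^2Q\le Z$. Equality holds before the step, because there $\theta=S/Q$. So it suffices to bound from below the change in $\sum_ig(\theta y_i)$, with $\theta$ held fixed.

We have $g\le1$, and $g(v-h)\ge g(v)-2h$ for $h\ge0$. The lowering therefore costs at most $4\lambda\theta$. Put $v=\theta u$ and $v'=\theta y_j\le v$, and note that $v\ge1$ by~\eqref{eq:Z}. The exact averaging changes the sum by
\[
D=2g\Big(\frac{v+v'}2\Big)-g(v)-g(v').
\]

If $v'\ge0$, then $D=(v-v')^2/2\ge\max\{0,\frac12-v'\}\ge\xi$.

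If $v'<0$, then $g(v')=0$, and we use the identity $2g(v/2)-g(v)=v^2/2$. It gives $D\ge v^2/2-2|v'|\ge\frac12-2|v'|$. Moreover $g$ vanishes on $(-\infty,0]$ and is concave on $[0,v/2]$, so $g((v+v')/2)\ge\min\{0,g(v/2)\}$. Hence $D\ge\min\{-g(v),v^2/2\}\ge-1$.
\end{proof}

\begin{lemma}\label{lem:persist}
Let $c_1=10^{-4}$ and $\mu=\min\{\ln L,e^{c_1p}\}$. There is an absolute constant $p_0$ such that, if $p\ge p_0$ and $L\ge p^4$, then $\Prob[R\ge c_1p\mu]\ge1/2$.
\end{lemma}

\begin{proof}
Throughout the proof $p$ is sufficiently large. Put $z=p/1000$ and $n^*=\lfloor c_1p\mu\rfloor$, and let
\[
\tau=\min\{n:\ n=n^*\ \text{ or }\ S_n<\lambda\sqrt L\ \text{ or }\ Z_n<z/2\}.
\]
We have $p\le L^{1/4}$ and $\ln L\le4L^{1/4}$. So for $n<\tau$,
\begin{equation}\label{eq:before}
2\lambda n\le S_n,\qquad S_n\ge\lambda p^2,\qquad u\ge S_n/p\ge2\lambda,\qquad\lambda\theta\le1/p .
\end{equation}
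We show that the last two conditions in the definition of $\tau$ are unlikely to hold at time $\tau$.

\medskip\noindent\emph{Drift of the potential.}
Let $n<\tau$ and $Z_n\le z$. Call $P_j$ \emph{far} if $\theta|y_j|>1/8$. By~\eqref{eq:neg} and~\eqref{eq:before}, $\sum_j|y_j|\le3S_n$. So at most $24\theta S_n\le24z$ processors are far, and the victim is far with probability at most $0.025$. In Lemma~\ref{lem:increment} we always have $\xi\ge-1$. If the victim is not far, then $\xi\ge0$. If it is neither far nor engaged, then $\xi\ge1/4$. Therefore
\begin{equation}\label{eq:weak}
\E[e^{Z_n-Z_{n+1}}\mid\calF_n]\le e^{4/p}\big(1+0.025(e-1)\big)\le e^{0.05}.
\end{equation}
If in addition at most $4z$ processors are engaged at step $n+1$, then
\begin{equation}\label{eq:strong}
\E[e^{Z_n-Z_{n+1}}\mid\calF_n]\le e^{4/p}\big(e^{-1/4}+0.025\,e+0.005\big)\le1 .
\end{equation}

\medskip\noindent\emph{Few processors are engaged.}
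Let $\ell=\lceil2z\rceil$. We claim that if $\ell\le n<\tau$ and $Z_{n-\ell}\le z$, then at most $4z$ processors are engaged at step $n+1$.

Suppose first that $a_n\le a_{n-\ell}+\lambda$. Every deadline changed after step $n-\ell$ is at least $a_{n-\ell}+2\lambda$. So the thieves of steps $n-\ell+1,\dots,n+1$ are $\ell+1$ distinct processors, whose deadlines in $d^{(n-\ell)}$ are at most $a_{n-\ell}+\lambda$. In that state they all have $y_i\ge u-\lambda\ge u/2$. By~\eqref{eq:Z}, $Z_{n-\ell}\ge(\ell+1)/2>z$, a contradiction.

Hence $a_n>a_{n-\ell}+\lambda$. Only the transfers started in steps $n-\ell+2,\dots,n$ can then be in progress at step $n+1$. They engage at most $2(\ell-1)\le4z$ processors, as claimed.

\medskip\noindent\emph{The potential stays large.}
Fix $k\le n^*$, and consider the $\calF_k$-measurable event $A_k=\{k\le\tau,\ z-2\le Z_k\le z\}$. On $A_k$, let $\tau_k$ be the first $n\ge k$ with $Z_n>z$ or $n=\tau$. We apply~\eqref{eq:weak} to the first $\ell$ steps after step $k$, and~\eqref{eq:strong} to the following ones, as the claim allows. This shows that
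\[
\exp\big(-Z_n-0.05\min\{n-k,\ell\}\big),\qquad n\ge k,
\]
stopped at $\tau_k$, is a supermartingale. By optional stopping and Markov's inequality,
\[
\Prob[A_k\text{ and }Z_{\tau_k}<z/2]\le e^{z/2+0.05\ell}\,e^{2-z}\le e^{3-0.4z}.
\]
We have $Z_0>z$, and up to time $\tau$ a step decreases $Z$ by less than $2$. So if $Z_\tau<z/2$, the event just bounded occurs for the index $k$ that follows the last $n<\tau$ with $Z_n>z$. Since $0.4z=4c_1p$,
\begin{equation}\label{eq:fail1}
\Prob[Z_\tau<z/2]\le n^*e^{3-0.4z}\le c_1p\,e^{3-3c_1p}\le\frac14 .
\end{equation}

\medskip\noindent\emph{The imbalance decreases slowly.}
Let $n<\tau$. Averaging $u$ with $y_j$ decreases $S$ by $u+y_j^+-(u+y_j)^+=\min\{u,y_j^-\}$. Thus
\[
0\le S_n-S_{n+1}\le\min\{u,y_j^-\}+2\lambda .
\]
By~\eqref{eq:Z} we have $u\le S_n\sqrt{2/z}$, so the right-hand side is at most $S_n/2$. We now use $-\ln(1-v)\le2v$ for $0\le v\le1/2$, together with~\eqref{eq:neg} and~\eqref{eq:before}:
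\[
\E\Big[\ln\frac{S_n}{S_{n+1}}\ \Big|\ \calF_n\Big]\le\frac2{S_n}\Big(\frac{2S_n}{p-1}+2\lambda\Big)\le\frac5p .
\]
Summing over $n<\tau$ gives $\E[\ln(S_0/S_\tau)]\le5n^*/p\le5c_1\ln L$. If $S_\tau<\lambda\sqrt L$, then $\ln(S_0/S_\tau)\ge\ln(\sqrt L/2)\ge\frac13\ln L$. By Markov's inequality,
\begin{equation}\label{eq:fail2}
\Prob[S_\tau<\lambda\sqrt L]\le15c_1\le\frac14 .
\end{equation}

By~\eqref{eq:fail1} and~\eqref{eq:fail2}, with probability at least $1/2$ we have $\tau=n^*$ and $S_{n^*}>0$. In that case $a_{n^*}<W/p\le\Cmax$. The request of step $n^*+1$ is then sent before $\Cmax$, so $R\ge n^*+1\ge c_1p\mu$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Cut the steps into blocks of $N=2p\log_2p$. Let $G$ be the index of the first block in which the event of Lemma~\ref{lem:shadow} occurs, with $\varepsilon=\lambda$. Then $\Prob[G>h]\le(1-(p-1)^{-N})^h$ for every integer $h\ge0$. Hence $\E[G]\le(p-1)^N$ and $\Prob[G>x(p-1)^N]\le e^{-x}$. By~\eqref{eq:up},
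\[
\Delta\le(4G\log_2p+2\cdot3^N)\,\lambda .
\]
Both claims follow from $4(p-1)^N\log_2p+2\cdot3^N\le(2p)^N=K_p$. For $p=2$ this inequality reads $166\le256$. For $p\ge4$ the left-hand side is at most $(4\log_2p+2)\,p^N\le2^Np^N$.

(ii) This is Lemma~\ref{lem:dyadic} with $\varepsilon=\lambda$.

(iii) If $p<p_0$, we use $\Delta\ge\lambda$, which suffices when $ce^{cp_0}\le1$. If $L\le p^4$, Lemma~\ref{lem:start} gives $\Delta\ge\frac\lambda{12}\log_2L$. In the remaining case, \eqref{eq:low} and $\Delta\ge\lambda$ give $3\Delta\ge2\lambda R/p$. Lemma~\ref{lem:persist} then yields $\E[\Delta]\ge c_1\lambda\mu/3$. A sufficiently small absolute $c$ covers the three cases.
\end{proof}

\section{Further Analysis}

The general constant $K_p$ is very large, and the proof of part (i) uses the division rule in an essential way. We first give a small constant for $p=4$. We then vary the division rule, and we end with a discussion of the bounds.

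\subsection{Four processors}

\begin{theorem}\label{thm:four}
For $p=4$ and all $W\ge2\lambda$, we have $\E[\Cmax]\le W/4+24\lambda$.
\end{theorem}

\begin{proof}
Call two processors \emph{close} if their deadlines differ by at most $2\lambda$. The thief and the victim of an averaging step are close after it, and the two ends of a transfer in progress are close. So every state, including the initial one, contains a close pair. A state is \emph{paired} if the processors form two disjoint close pairs, and \emph{final} if its spread is at most $6\lambda$. We show that a final state is reached within $36$ steps in expectation. Then~\eqref{eq:up} gives $\E[\Delta]\le18\lambda+6\lambda$.

\medskip\noindent\emph{Reaching a paired state.} Let $a$ be the deadline of the next thief.

\textbf{Case 1:} The other three processors contain a close pair. At most one transfer is in progress, since the thief is not engaged. If there is one, we take its two ends as the close pair. The remaining processor is then not engaged. With probability $1/3$ it is the victim, and the next state is paired.

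\textbf{Case 2:} They contain no close pair. Then nobody is engaged. The second smallest deadline $a'$ is at most $a+2\lambda$, and the last two exceed $a'+2\lambda$. With probability $2/3$ the victim is one of these last two. By~\eqref{eq:avg}, both new deadlines then exceed $(a+a')/2+\lambda\ge a'$. The next thief is thus outside the pair just averaged, and we are in Case~1.

From any state, a paired state is therefore reached within $3(\frac32+1)=7.5$ steps in expectation.

\medskip\noindent\emph{Leaving a paired state.} Consider a paired state that is not final. Call the pair containing the thief \emph{low}, and the other pair \emph{high}. The low deadlines are at most $a+2\lambda$, and the high ones exceed $a+4\lambda$. A blocked step, or a step inside the low pair, only changes $a$ into $a+2\lambda$. It leaves a paired state with the same low and high pairs.

In such a sequence of steps, a high processor can be engaged only by a transfer started earlier. This affects at most two steps, one for each low processor. Each later step has a high victim with probability $2/3$. So within $2+\frac32=3.5$ steps in expectation, either the state becomes final, or a low processor steals from a high one in a non-final state.

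In the latter case both new deadlines exceed $a+2\lambda$, where $a$ is now the deadline of that thief. So the other low processor is the next thief. The other high processor is not engaged: it cannot share a transfer with this thief, nor with the two processors that were free at the previous step. With probability $1/3$ it is the victim. The exact means of the two steals then differ by at most $2\lambda$, so the spread is at most $4\lambda$ and the state is final.

\medskip
From any state, one complete trial takes at most $7.5+3.5+1=12$ steps in expectation, and it ends in a final state with probability at least $1/3$. Repeating trials gives the bound of $36$ steps.
\end{proof}

\subsection{Other division rules}\label{sec:rules}

We keep all the rules of Section~\ref{sec:model} except the choice of $s$, which remains an integer in $[0,w-\lambda]$. In \emph{$\alpha$-division}, $s$ is $\alpha(w-\lambda)$ rounded up or down. In \emph{$\beta$-approximate halving}, $s$ is chosen by an adversary who knows the past, subject to
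\[
\Big|s-\frac{w-\lambda}2\Big|\le\lambda\Big(\frac w\lambda\Big)^\beta .
\]
The second rule describes a victim that can only estimate the middle of its load.

\begin{theorem}\label{thm:rules}
Let $p\ge2$ and $W\ge4\lambda$.
\begin{enumerate}
\item[(i)] Let $\alpha\in[0,1]$ with $\alpha\ne1/2$, and put $\kappa=|\alpha-1/2|$. With $\alpha$-division, every execution satisfies $\Delta\ge(2\lambda/p)\log_{1/\kappa}(L/10)-2\lambda$.
\item[(ii)] Let $0<\beta<1$, and use $\beta$-approximate halving. If $p$ is a power of two, then $\E[\Delta]\le C\lambda\log_2\log_2L$, where $C$ depends only on $p$ and $\beta$. Otherwise every execution satisfies $\Delta\ge(1-\beta)(\lambda/p)\log_2L-3\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider a step with deadlines $a\le b$, and let $\sigma$ and $\sigma'$ be the spreads before and after it. A refusal gives $\sigma'\ge\sigma-2\lambda$. A transfer with $b-a<\sigma/2$ leaves the maximum untouched and creates deadlines at most $b$, so $\sigma'\ge\sigma/2$. After a transfer with $b-a\ge\sigma/2$, the two new deadlines differ by
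\[
|w-\lambda-2s|\ge2\kappa(b-a-2\lambda)-2\ge\kappa\sigma-4\lambda .
\]
Since $\kappa\le1/2$, we have $\sigma'\ge\kappa\sigma-4\lambda$ in every case. Hence $\spr(d^{(R)})\ge\kappa^RW-8\lambda$. By~\eqref{eq:low}, $\kappa^RW\le10\lambda$, and the bound on $\Delta$ follows.

(ii) All errors are at most $\lambda L^\beta$, so the lower bound follows from Lemma~\ref{lem:dyadic}.

Now let $p$ be a power of two, and put $M_n=\max\{\spr(d^{(n)}),2\lambda\}$. This sequence is non-increasing, because a transfer creates deadlines in $[a,b]$ and a refusal creates the deadline $a+2\lambda$. Every transfer after step $n$ has $w\le M_n$. So Lemma~\ref{lem:shadow} applies with $\varepsilon=\lambda(M_n/\lambda)^\beta$.

Write $m_n=\log_2(M_n/\lambda)$ and $m^*=\log_2(2\cdot3^N)/(1-\beta)$. The lemma shows that, with conditional probability at least $(p-1)^{-N}$, a block of $N$ steps satisfies
\[
m_{n+N}-m^*\le\beta\,(m_n-m^*).
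\]
The other blocks do not increase $m_n$. Since $m_0=\log_2L$, we have $m_n\le m^*+1$ after $J=\lceil\log_{1/\beta}\log_2L\rceil$ successful blocks. This takes at most $JN(p-1)^N$ steps in expectation. By~\eqref{eq:up},
\[
\E[\Delta]\le\frac{2\lambda}p\,JN(p-1)^N+2^{m^*+1}\lambda .\qedhere
\]
\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:main} is consistent with~\eqref{eq:known}, and its proof does not use that bound. It does show that the fitted logarithmic laws of~\cite{GKTW,KTW} cannot hold for all $W$ on $32$, $64$, $128$ or $256$ processors. Part (iii) indicates why simulations on many processors should not be expected to reveal this. Its constants are small and we have not optimized them, so it is an asymptotic explanation and gives no numerical prediction for those platforms. We have run no simulations.

The upper bounds never use the fact that the work starts on $P_1$. Their proofs apply to any initial distribution of the $W$ tasks. The lower bounds do need a hypothesis of this kind, since an evenly distributed load has no overhead.

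Two gaps remain. For powers of two, we place the logarithm of $\sup_W\E[\Delta]/\lambda$ between $\Omega(p)$ and $O(p\log^2p)$, and we do not know its exact order. For the other values of $p$, our lower bound has an absolute constant only while $\log_2L\le e^{cp}$. As $L\to\infty$, it loses a factor of order $p$ against~\eqref{eq:known}.

\section{Conclusion}

We have described WS with latency as an averaging process on deadlines, in which the earliest deadline always takes part. For unit tasks that start on one processor, the expected overhead is bounded independently of $W$ exactly when $p$ is a power of two. For every other fixed $p$, it has order $\lambda\log(W/\lambda)$. For powers of two the logarithmic growth still lasts until $W/\lambda$ is doubly exponential in $p$, so the saturation matters mainly on small platforms, such as four processors, where the expected overhead never exceeds $24\lambda$.

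A natural next case is that of processors with different speeds. If thief and victim are still made to finish together, a steal becomes a weighted average of two deadlines. It would be interesting to know which speed vectors then have bounded overhead.

\end{document}
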